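# Sector Modes beneath the Market Mode: Detection Threshold and Optimal Test for High-dimensional Asynchronous Data

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the detection of sector modes in the integrated covariance matrix of $p$ stocks, each of which trades of order $p$ times on its own schedule. The prices contain a pervasive market factor with unknown betas and stochastic volatility, and the idiosyncratic volatilities are unknown. For Gaussian sector loadings, we find the strength at which consistent detection becomes possible. Below it, we find the asymptotic power envelope and construct a test that attains it. The threshold and the envelope are determined by a matrix of overlaps between trading intervals, and neither depends on the market. Under Poisson arrivals, $n$ trades per stock are worth $\frac43(1-\log 2)\,n\approx 0.409\,n$ synchronous observations. After refresh-time sampling, no test has nontrivial power.

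**Keywords:** Asynchronicity, Integrated covariance, Market mode, Weak factors, Power envelope, High-frequency data.

## 1 Introduction

The spectrum of a large covariance matrix of stock returns is usually read in three parts. A very large eigenvalue represents the market, a few moderate ones represent sectors, and the bulk represents noise [2]. With intraday data this reading is complicated by asynchronous trading, which biases realized covariances [3]. The standard remedies are the Hayashi–Yoshida estimator [4] and refresh-time sampling [5].

Limiting spectra of high-frequency covariance estimators were obtained in [6, 7]. Chakrabarti and Sen [1] studied the Hayashi–Yoshida matrix on refresh times, with the aim of testing a null model and identifying sector modes. Their proportional-dimension theorem assumes that this matrix is close to a weighted sample covariance matrix. It also requires a population norm below $p^{1/6}$, which excludes the market mode found in their data. Principal component methods for high-frequency data [8, 9] treat strong factors. This leaves open the question behind [1]: how weak a sector can be detected beneath the market from asynchronous trades, and by which test?

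With synchronous data, the market contributes a matrix of rank one, which can be projected out. With asynchronous data, each stock samples the market path at different times. We shall see that, under Poisson arrivals, deleting any $o(p)$ principal components leaves about 59% of the market's sum of squares.

We prove that the market nevertheless costs nothing asymptotically. The main result, Theorem 3, gives the detection threshold $\sqrt{p/n_{\rm eff}}$, where $n_{\rm eff}$ is computed from the transaction times. It gives the largest attainable power below the threshold. It also gives a test that attains this power without knowing the market path, its volatility, the betas or the idiosyncratic volatilities.

For synchronous data without a market, the eigenvalue transition is due to Baik, Ben Arous and Péché [10], and the power envelope to Onatski, Moreira and Hallin [11, 12]; see also [13, 14]. These are the closest earlier results. Our model without the market is a linearly transformed spiked model in the sense of [15], whose transforms do not commute. Spikes under missing observations are studied in [16], and thresholds and spectral methods under inhomogeneous noise in [17–20]. The matrix $M_t$ used below is the analogue of the matrices in [17–19] and of the Bethe Hessian [21]. To our knowledge, the power envelope under asynchronous sampling was not known even without a market. We obtain it from an integration by parts under the posterior and a logarithmic Sobolev inequality. The random matrix input comes from [23].

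Section 2 describes the model. Section 3 finds the likelihood ratio when the market is absent, and Section 4 shows how to remove the market. Section 5 contains the main theorem, Section 6 treats Poisson arrivals, and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 Integrated Covariance Matrix and Asynchronicity

### 2.1 Market mode and sector modes

The log prices are
$$
X^i_t=\beta_iZ_t+\sigma_i\Big(W^i_t+\sum_{a=1}^r\sqrt{\theta_a/p}\;x_{ia}F^a_t\Big),\qquad 0\le t\le1,\quad 1\le i\le p. \tag{1}
$$
Here $Z$ is the market, and $W^i$ and $F^a$ are standard Brownian motions. With $\sigma=\operatorname{diag}(\sigma_i)$ and $x_a=(x_{ia})_{i\le p}$, the integrated covariance matrix is
$$
[Z]_1\,\beta\beta^T+\sigma\Big(I+\sum_a\theta_a\,x_ax_a^T/p\Big)\sigma .
$$
The market eigenvalue is of order $p$, and the sector strengths $\theta_a$ are of order one. The null hypothesis is that the sum over $a$ in (1) is absent.

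### 2.2 Overlaps and the effective sample size

The transaction times of each stock cut $[0,1]$ into intervals. We reserve the window $[0,\tau]$, with $\tau=1/\log p$, for preliminary estimates. Intervals contained in $[\tau,1]$ are called *working intervals*. Stock $i$ has $n_i$ of them, and $N=\sum_in_i$.

Let $\mathbb V\subset L^2[0,1]$ be the span of the indicators of all working intervals. Define $A_i:\mathbb V\to\mathbb R^{n_i}$ by $(A_ig)_I=|I|^{-1/2}\int_Ig$, where $I$ runs over the working intervals of stock $i$. Then $A_iA_i^T$ is the identity, and $P_i=A_i^TA_i$ is a projection. The *overlap matrix* is
$$
\Gamma_{ij}=\frac{\operatorname{tr}(P_iP_j)}{p^2}=\frac1{p^2}\sum_{I\text{ of }i}\ \sum_{J\text{ of }j}\frac{|I\cap J|^2}{|I|\,|J|}.
$$
The ratios $|I\cap J|/\sqrt{|I||J|}$ also appear in the likelihood analysis of [22]. Their reciprocals are the weights of the scaled realized covariance in [1].

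Let $\gamma_1\ge\gamma_2\ge\dots\ge0$ be the eigenvalues of $\Gamma$, and put
$$
n_{\rm eff}=p\gamma_1,\qquad \theta_*=\gamma_1^{-1/2}=\sqrt{p/n_{\rm eff}} .
$$
Since $\operatorname{tr}\Gamma=N/p^2$, we have $n_{\rm eff}\le N/p$, with equality for synchronous data. For $\max_a\theta_a<\theta_*$, put $\Theta=\sum_a\theta_a$ and
$$
v=-\frac12\sum_{a,b=1}^r\Big[\log\det(I-\theta_a\theta_b\Gamma)+\theta_a\theta_b\operatorname{tr}\Gamma\Big],\qquad w=\frac{\Theta^2}2\operatorname{tr}\Gamma. \tag{2}
$$

### 2.3 A filtered covariance matrix

Define $\dot Z,f_a\in\mathbb V$ by $g\cdot\dot Z=\int g\,dZ$ and $g\cdot f_a=\int g\,dF^a$. The working returns of stock $i$, each divided by the square root of its duration, form the vector
$$
Y_i=\beta_iA_i\dot Z+\sigma_i(\varepsilon_i+\mu_i),\qquad \mu_i=\sum_a\sqrt{\theta_a/p}\;x_{ia}A_if_a. \tag{3}
$$
The vectors $\varepsilon=(\varepsilon_i)\in\mathbb R^N$ and $f_a$ are independent and standard normal.

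For $y=(y_i)\in\mathbb R^N$, let $U(y)$ be the matrix with rows $p^{-1/2}(A_i^Ty_i)^T$. Thus $A_i^Ty_i$ is the derivative of a linearly interpolated path. Put $D=\operatorname{diag}(n_i/p)$, $K=p^{-1}\sum_iP_i$ and, for $t>0$,
$$
M_t(y)=t\,U(y)(I+tK)^{-1}U(y)^T-tD .
$$
Our statistics are
$$
T(y)=-\frac12\sum_a\log\big|\det\big(I-M_{\theta_a}(y)\big)\big|,\qquad q(y)=\frac{\Theta}{2p}\big(\|y\|^2-N\big).
$$
The proofs use the larger matrices
$$
\mathcal U(y)=\begin{pmatrix}0&U(y)\\U(y)^T&0\end{pmatrix},\qquad H_t(y)=I-\sqrt t\,\mathcal U(y)+t(D\oplus K).
$$
The Schur complement of the lower block of $H_t$ is $I-M_t$. Hence
$$
\det H_t=\det(I+tK)\det(I-M_t), \tag{4}
$$
and $H_t$ has as many negative eigenvalues as $M_t$ has eigenvalues above one.

### 2.4 Assumptions and notation

Limits are taken as $p\to\infty$, and $C_0$ is a constant.

- $(\mathcal A_1)$ The number $r$ and the strengths $\theta_1\ge\dots\ge\theta_r>0$ are fixed. The vectors $(x_{i1},\dots,x_{ir})$ are iid from a fixed law with mean zero, identity covariance and all moments finite.
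- $(\mathcal A_2)$ The market is an Itô integral $Z_t=\int_0^t\varsigma_s\,dW^0_s$. All $\varsigma_s,\beta_i,\sigma_i$ lie in $[1/C_0,C_0]$. The pair $(\varsigma,W^0)$, the loadings, and the processes $W^1,\dots,W^p,F^1,\dots,F^r$ are mutually independent.
- $(\mathcal A_3)$ The transaction times are deterministic. Each stock has at most $C_0p$ intervals, and $n_i,n_{\rm eff}\ge p/C_0$. In all, $o(p^2)$ intervals begin before $\tau$.
- $(\mathcal A_4)$ No interval is longer than $C_0(\log p)/p$. For every $h\ge p^{-2}$, at most $C_0p^3h$ intervals in all have length at most $h$.

The volatility $\varsigma$ needs no smoothness and may depend on $W^0$. Random times independent of the prices are covered by conditioning.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_k$ for the Schatten norm. In particular, $\|U(y)\|_2=\|y\|/\sqrt p$. An event has *overwhelming probability* if its complement has probability $O(p^{-k})$ for every $k$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if for every $\epsilon>0$ we have $|\xi|\le p^\epsilon a$ with overwhelming probability, uniformly in any indices. The letters $c,C$ denote positive constants. Limit laws involving the bounded sequences $v,w$ are understood along subsequences on which these converge.

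## 3 Likelihood Ratio in the Absence of the Market

Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of $\varepsilon$ and $\varepsilon+\mu$, and let $L=d\mathbb P_\theta/d\mathbb P_0$. The first theorem needs no regularity of the transaction times.

**Theorem 1.** *Suppose that the loadings are standard normal, $\max_in_i\le C_0p$, and $\theta_1^2\gamma_1\le1-c$. There are constants $a_p$ such that, with $T_0=T-q-a_p$,*
$$
\log L=T_0+q-\frac{v+w}2+o_P(1)\quad\text{under }\mathbb P_0 .
$$
*Under $\mathbb P_0$, the variables $T_0$ and $q$ are asymptotically independent, with laws $N(0,v)$ and $N(0,w)$. The measures $\mathbb P_0$ and $\mathbb P_\theta$ are mutually contiguous, and under $\mathbb P_\theta$ the statistic $T_0$ is asymptotically $N(v,v)$.*

*Proof.* By Lemmas 1 and 2, there are constants $0<b_1<b_2$ such that the event
$$
\Omega=\{\text{the spectrum of every }H_{\theta_a}(y)\text{ lies in }[b_1,b_2]\}
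$$
has overwhelming probability under both measures. Fix a smooth compactly supported $\psi$ equal to $-\frac12\log$ on $[b_1/2,2b_2]$, and put
$$
\ell(y)=\sum_a\operatorname{tr}\psi\big(H_{\theta_a}(y)\big),\qquad \ell_0=\ell-q. \tag{5}
$$
By (4), we can choose $a_p$ so that $T_0=\ell_0-\mathbb E_0\ell_0$ on $\Omega$.

*Step 1: the gradients of $\log L$ and $\ell$ are close.* Let $\zeta_a=(x_a,f_a)\in\mathbb R^p\oplus\mathbb V$. Write $\langle\cdot\rangle$ for posterior expectation given $y=\varepsilon+\mu$. For $e\in\mathbb R^N$ we have $\mu\cdot e=\sum_a\sqrt{\theta_a}\,x_a^TU(e)f_a$. Since $\nabla\log L=\langle\mu\rangle$, on $\Omega$
$$
e\cdot\nabla(\log L-\ell)=\sum_a\sqrt{\theta_a}\,\operatorname{tr}\Big(U(e)\big[\langle f_ax_a^T\rangle-(H_{\theta_a}^{-1})_{21}\big]\Big). \tag{6}
$$

The negative log posterior density is $\frac12\sum_a\|\zeta_a\|^2+\frac12\|y-\mu\|^2$, up to a constant. Its gradient in $\zeta_a$ is
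$$
\zeta_a-\sqrt{\theta_a}\,\mathcal U(y-\mu)\zeta_a=H_{\theta_a}(y)\zeta_a+\rho_a,
$$
where $\rho_a=\sqrt{\theta_a}\,\mathcal U(\mu)\zeta_a-\theta_a(D\oplus K)\zeta_a$. Explicitly,
$$
\rho_a=\sum_b\frac{\sqrt{\theta_a\theta_b}}p\left(\big(x_{ib}(f_b^TP_if_a-\delta_{ab}n_i)\big)_{i\le p},\ \ \sum_i(x_{ia}x_{ib}-\delta_{ab})P_if_b\right).
$$
Inside the brackets, the first block has $p$ entries of second moment $O(p)$. The second block is a sum of $p$ uncorrelated vectors of second moment $O(p)$. Hence $\mathbb E\|\rho_a\|^2\le C$. As $\rho_a$ is a Gaussian polynomial of degree three, also $\mathbb E\|\rho_a\|^4\le C$.

Integration by parts under the posterior gives
$$
H_{\theta_a}(y)\langle\zeta_ax_a^T\rangle=\begin{pmatrix}I_p\\0\end{pmatrix}-\langle\rho_ax_a^T\rangle. \tag{7}
$$
Put $s_a=\langle\|\rho_a\|^2\rangle$ and $k_a=\|\langle x_ax_a^T\rangle\|$. The Cauchy–Schwarz inequality, applied to each row, gives $\|\langle\rho_ax_a^T\rangle\|_2^2\le s_ak_a$. On $\Omega$, (7) implies $k_a\le C(1+\sqrt{s_ak_a})$, so $k_a\le C(1+s_a)$. Substituting (7) in (6) yields
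$$
\|\nabla(\log L-\ell)\|^2\le\frac Cp\sum_as_a(1+s_a)\quad\text{on }\Omega .
$$
Off $\Omega$, we use $\|\nabla\log L\|^2\le\langle\|\mu\|^2\rangle$ and the bound $\|\nabla\ell\|\le C$ of Lemma 3(a). It follows that
$$
\mathbb E_\theta\|\nabla(\log L-\ell)\|^2\le C/p. \tag{8}
$$

*Step 2: from gradients to densities.* Let $\mathbb P'$ have density $e^\ell/\mathbb E_0e^\ell$ with respect to $\mathbb P_0$. By Lemma 3(a), $\|\nabla^2\ell\|\le C/p$. For large $p$, the potential $\|y\|^2/2-\ell(y)$ therefore has Hessian at least $I/2$. The Bakry–Émery logarithmic Sobolev inequality [26] bounds the relative entropy of $\mathbb P_\theta$ with respect to $\mathbb P'$ by the left side of (8). Pinsker's inequality gives
$$
\mathbb E_0\big|L-e^\ell/\mathbb E_0e^\ell\big|\le Cp^{-1/2}.
$$
Since $\ell$ is $C$-Lipschitz, $\ell-\mathbb E_0\ell$ is uniformly sub-Gaussian. Thus $e^\ell/\mathbb E_0e^\ell$ is bounded away from zero in probability, and
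$$
\log L=\ell-\log\mathbb E_0e^\ell+o_P(1). \tag{9}
$$

*Step 3: normality.* Let $F$ be a smooth function of a standard normal vector. By [25, Theorem 2.2], its total variation distance from the normal law with the same mean and variance is at most
$$
2\sqrt5\,\big(\mathbb E\|\nabla F\|^4\,\mathbb E\|\nabla^2F\|^4\big)^{1/4}\big/\operatorname{Var}F .
$$
For a fixed linear combination of $\ell_0$ and $q$, the numerator is $O(1/p)$ and the variance is bounded. So the centered pair is asymptotically normal, possibly degenerate. We have $\operatorname{Var}_0q=w$. Gaussian integration by parts and Lemma 3(c) give
$$
\operatorname{Cov}_0(\ell_0,q)=\frac{\Theta}{2p}\operatorname{tr}\mathbb E_0\nabla^2\ell_0=O(p^{-1/2}).
$$
Pass to a subsequence on which $\operatorname{Var}_0\ell_0\to s^2$. The sub-Gaussian bound gives $\log\mathbb E_0e^\ell=\mathbb E_0\ell+(s^2+w)/2+o(1)$. Now (9) and Le Cam's first and third lemmas [28] give all the assertions with $s^2$ in place of $v$.

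*Step 4: the variance.* Let $\chi(u)=-\log(1-u)-u-u^2/2$, and let $E_t$ be as in Lemma 2. With overwhelming probability,
$$
\ell(\varepsilon+\mu)-\ell(\varepsilon)=\frac12\sum_a\Big[\operatorname{tr}E_{\theta_a}+\tfrac12\operatorname{tr}E_{\theta_a}^2+\operatorname{tr}\chi(E_{\theta_a})\Big].
$$
Apply Lemma 3(b) conditionally on $\mu$. The first two terms contribute $\Theta\|\mu\|^2/(2p)+o_P(1)$, which equals $q(\varepsilon+\mu)-q(\varepsilon)+o_P(1)$.

On compact subsets of $(-1,1)$ we have $|\chi(u)-\chi(u')|\le C|u-u'|(u^2+u'^2)$. By Lemma 2, we may therefore replace the eigenvalues of $E_{\theta_a}$ in the third term by the numbers $\pm\sqrt{\theta_a\theta_b\gamma_k}$. Since $\chi(u)+\chi(-u)=-\log(1-u^2)-u^2$, we obtain
$$
\ell_0(\varepsilon+\mu)=\ell_0(\varepsilon)+v+o_P(1).
$$
The limiting mean of $T_0$ under $\mathbb P_\theta$ is thus both $s^2$ and $\lim v$. ∎

## 4 Removal of the Market Mode

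The algorithm below replaces $o(p^2)$ coordinates of the data by fresh noise. One projection removes the directions in which the market path is visible. A second removes the directions created by errors in the betas. These errors cannot be ignored, since errors of size $p^{-1/2}$ have the same scale as a sector.

Let $\mathcal N$ be the normalization $\mathcal N(y)_i=\sqrt{n_i}\,y_i/\|y_i\|$.

> **Algorithm.**
>
> 1. Let $h$ be the Hayashi–Yoshida matrix of the opening window, divided by $\tau$. That is, $h_{ij}=\tau^{-1}\sum\Delta_IX^i\,\Delta_JX^j$, summed over overlapping intervals $I,J\subset[0,\tau]$ of stocks $i$ and $j$. With indices modulo $p$, put
> $$\hat\beta_i=\big(h_{i,i+1}h_{i,i+2}/h_{i+1,i+2}\big)^{1/2},\qquad \hat\sigma_i^2=h_{ii}-\hat\beta_i^2 .$$
> 2. Put $y_i=Y_i/\hat\sigma_i$, and define $B:\mathbb V\to\mathbb R^N$ by $(Bg)_i=(\hat\beta_i/\hat\sigma_i)A_ig$. Let $\Pi_0$ and $\Pi_1$ be the spectral projections of $BB^T$ on $[p^{0.9},\infty)$ and $[p^{-0.7},\infty)$.
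> 3. Put $\hat m=\Pi_0y$, and define $Q:\mathbb R^p\to\mathbb R^N$ by $(Qu)_i=u_i\hat m_i$. Let $\Pi_2$ be the spectral projection of $(I-\Pi_1)QQ^T(I-\Pi_1)$ on $[p^{0.98},\infty)$. Put $\Pi=\Pi_1+\Pi_2$.
> 4. Draw an independent standard normal $\omega\in\mathbb R^N$, and return $\bar y=\mathcal N\big((I-\Pi)y+\Pi\omega\big)$.

If the estimates in step 1 are not positive real numbers, the output is arbitrary.

**Theorem 2.** *Assume $(\mathcal A_1)$–$(\mathcal A_4)$, with $\mu=0$ under the null hypothesis. With overwhelming probability,*
$$
\bar y=\mathcal N(\varepsilon^*+\mu+\nu+e),
$$
*where, for a $\sigma$-field $\mathcal F$, the following hold.*

*(a) The loadings, $\mu$ and $\nu$ are $\mathcal F$-measurable, and $\|U(\nu)\|_3=o_P(1)$.*

*(b) Given $\mathcal F$, the pair $(\varepsilon^*,e)$ is centered Gaussian and $\varepsilon^*$ is standard. Its conditional moments satisfy*
$$
\operatorname{Cov}(e)\preceq I,\qquad \mathbb E\|e\|^2=o(p),\qquad \|\mathbb E\,e\varepsilon^{*T}\|_1=o(p^{3/2}).
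$$

*(c) If $\theta_1^2\gamma_1\le1-c$, then $\ell_0(\varepsilon^*)-\ell_0(\varepsilon)=o_P(1)$.*

*Proof.* Let $V=[Z]_\tau/\tau$. Let $\Lambda$ and $\Delta$ multiply the $i$th block of a vector by $\sigma_i/\hat\sigma_i$ and by $\delta_i=1-\hat\beta_i/(\sqrt V\beta_i)$, respectively. By Lemma 5,
$$
\|\Lambda-I\|+\|\Delta\|\prec p^{-1/2}.
$$
We work on the event, determined at time $\tau$, that this sum is at most $p^{-0.49}$. By (3),
$$
y=\Lambda(\varepsilon+\mu)+m,\qquad m_i=(\beta_i/\hat\sigma_i)A_i\dot Z,\qquad m=V^{-1/2}B\dot Z+\Delta m .
$$
Lemma 6 gives
$$
\operatorname{rank}\Pi_0\prec p^{1.05},\qquad \operatorname{rank}\Pi\le\operatorname{rank}\Pi_1+p\prec p^{1.85},\qquad \|(I-\Pi_0)B\|_2^2\prec p^{1.95}. \tag{10}
$$

To handle the stochastic volatility we use a standard comparison device (compare [27]). Let $W'$ be a further independent Brownian motion. Both processes
$$
C_0^{-1}\Big(Z\pm\int(C_0^2-\varsigma_s^2)^{1/2}\,dW'_s\Big)
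$$
are Brownian motions. Hence
$$
\dot Z=\tfrac12C_0(g^++g^-), \tag{11}
$$
where each of $g^\pm$ is standard normal in $\mathbb V$ and independent of the past at time $\tau$.

*Step 1: the estimate $\hat m$.* By (11), $\|m_i\|^2\prec p$, so $\|\Delta m\|^2\prec p$. Also $\|\mu_i\|^2\prec1$. We have
$$
\hat m-m=-(I-\Pi_0)\big(V^{-1/2}B\dot Z+\Delta m\big)+\Pi_0\Lambda(\varepsilon+\mu).
$$
Moreover, $\hat m=B\hat f$ with $\hat f=B^+\Pi_0y$, where $B^+$ is the pseudoinverse. Here $\|B^+\Pi_0\|\le1$, and $B^+\Pi_0B$ is a projection of the same rank as $\Pi_0$. Thus (10) and (11) give
$$
\|\hat m-m\|^2\prec p^{1.95},\qquad \|\hat f\|^2\prec p^{1.05}. \tag{12}
$$
Since $(Q^Tu)_i=(\hat\beta_i/\hat\sigma_i)\sqrt p\,(U(u)\hat f)_i$, it follows that
$$
\|Q\|^2\prec p^{1.05},\qquad \|Q^Tu\|^2\prec p^{2.05}\|U(u)\|^2, \tag{13}
$$
simultaneously for all $u\in\mathbb R^N$. The definition of $\Pi_2$ gives
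$$
\|(I-\Pi)Q\|^2\le p^{0.98},\qquad \|\Pi_2u\|^2\le p^{-0.98}\|Q^T(I-\Pi_1)u\|^2. \tag{14}
$$

*Step 2: the market is removed.* Put $\nu_1=V^{-1/2}(I-\Pi_1)B\dot Z$. Given the past at time $\tau$, the vectors $p^{0.35}(I-\Pi_1)Bg^\pm$ are centered Gaussian with covariance at most $I$. Each becomes standard after an independent centered Gaussian vector is added. Jensen's inequality and Lemma 1(a) therefore give $\|U(\nu_1)\|\prec p^{-0.35}$. As $U(\nu_1)$ has $p$ rows,
$$
\|U(\nu_1)\|_3\prec p^{1/3-0.35}.
$$
With $\delta=(\delta_i)_{i\le p}$, we have $\Delta\hat m=Q\delta$, and so
$$
(I-\Pi)m=\nu_1-\Pi_2\nu_1+(I-\Pi)Q\delta+(I-\Pi)\Delta(m-\hat m).
$$
By (12)–(14), the last three terms have squared norms $O_\prec(p^{0.37})$, $O_\prec(p^{0.98})$ and $O_\prec(p^{0.95})$. Since $\|U(u)\|_3\le\|u\|/\sqrt p$, we conclude that
$$
\|U((I-\Pi)m)\|_3=o_P(1). \tag{15}
$$

*Step 3: the sectors survive.* Define $B_*$ like $B$, with $\sqrt V\beta_i/\sigma_i$ in place of $\hat\beta_i/\hat\sigma_i$. Put
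$$
R=(I+p^{0.7}BB^T)^{-1},\qquad R_*=(I+p^{0.7}B_*B_*^T)^{-1}.
$$
We have $B=\Lambda_1B_*$ with $\Lambda_1$ diagonal and $\|\Lambda_1-I\|\prec p^{-1/2}$. Hence $R=\Lambda_1^{-1}(\Lambda_1^{-2}+p^{0.7}B_*B_*^T)^{-1}\Lambda_1^{-1}$, and $\|R-R_*\|\prec p^{-1/2}$.

The matrix $R_*$ is independent of $\mu$, and $\mathbb E\mu\mu^T=(\Theta/p)I$. Lemma 6 gives $\operatorname{tr}(I-R_*)\le Cp^{1.85}\log p$. Since $\Pi_1\preceq2(I-R)$, we get $\|\Pi_1\mu\|^2=O_P(p^{0.86})$.

The independence of $\dot Z$ and the $f_a$ gives $m_i\cdot\mu_i\prec1$. With (12), this yields $\|Q^T\mu\|^2\prec p^{1.95}$. By (13) and (14),
$$
\|\Pi_2\mu\|^2\le2p^{-0.98}\big(\|Q^T\mu\|^2+\|Q\|^2\|\Pi_1\mu\|^2\big)=o_P(p).
$$
As $\|(\Lambda-I)\mu\|\prec1$, it follows that
$$
\|\Pi\Lambda\mu\|^2=o_P(p). \tag{16}
$$

*Step 4: the noise.* Let $\Pi_1^\circ$ and $\Pi^\circ$ be the orthogonal projections on the ranges of $\Lambda\Pi_1$ and $\Lambda\Pi$. Let $\mathcal F$ be generated by the market, the loadings, the $F^a$, the $W^i$ up to time $\tau$, and $\Pi_1^\circ\varepsilon$. Since $\Pi_1\Lambda\varepsilon=\Pi_1\Lambda\Pi_1^\circ\varepsilon$, the objects $\hat m$, $\Pi$ and $\Pi^\circ$ are $\mathcal F$-measurable. Given $\mathcal F$, the vector $(I-\Pi_1^\circ)\varepsilon$ has law $N(0,I-\Pi_1^\circ)$. Therefore
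$$
\varepsilon^*=(I-\Pi^\circ)\varepsilon+\Pi^\circ\omega
$$
is conditionally standard normal.

Put $\Xi_1=\Pi^\circ-\Lambda^{-1}\Pi\Lambda$ and $\Xi_2=\Lambda^{-1}\Pi-\Pi^\circ$. Both have norm $O(p^{-0.49})$ and rank $O(p^{1.86})$. Direct substitution gives
$$
\Lambda^{-1}\big((I-\Pi)y+\Pi\omega\big)=\varepsilon^*+\mu+\nu+e,
$$
where
$$
\nu=\Lambda^{-1}(I-\Pi)m-\Lambda^{-1}\Pi\Lambda\mu+\Xi_1\Pi_1^\circ\varepsilon,\qquad e=\Xi_1(I-\Pi_1^\circ)\varepsilon+\Xi_2\omega .
$$
The map $\mathcal N$ is unaffected by $\Lambda^{-1}$. The bounds on $\Xi_1,\Xi_2$ give (b), and also $\|\Xi_1\Pi_1^\circ\varepsilon\|^2=o_P(p)$. With (15) and (16), this proves (a).

For (c), put $\varepsilon'=\varepsilon+\Pi_1^\circ(\omega-\varepsilon)$. Given the past at time $\tau$, the vectors $\varepsilon$ and $\varepsilon'$ are jointly Gaussian, both are standard, and $\mathbb E\|\varepsilon'-\varepsilon\|^2=o(p^2)$. So $\ell_0(\varepsilon')-\ell_0(\varepsilon)$ has conditional mean zero, and its conditional variance tends to zero by Lemma 3(d). The same argument applies to $\varepsilon'$ and $\varepsilon^*$ given $\mathcal F$. ∎

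## 5 Detection of Sector Modes

A test has *asymptotic level* $\alpha\in(0,1)$ if its rejection probability has upper limit at most $\alpha$ along every sequence of null models that satisfies $(\mathcal A_2)$ for some $C_0$. Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Assume $(\mathcal A_1)$–$(\mathcal A_4)$ and fix $c>0$.*

*(i) Suppose that the loadings are standard normal and $\theta_1\le(1-c)\theta_*$. Every test of asymptotic level $\alpha$ has power at most*
$$
\Phi(\sqrt v-z_\alpha)+o(1).
$$
*This remains true if the test is given $\beta$ and the whole path of $Z$.*

*(ii) In the setting of (i), reject when $T(\bar y)$ exceeds the upper $\alpha$-quantile of $T(\mathcal N(\omega))$, where $\omega$ is standard normal. Whatever $\beta$, $\sigma$ and $\varsigma$ are, this test has size $\alpha+o(1)$ and power $\Phi(\sqrt v-z_\alpha)+o(1)$.*

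*(iii) Let $0<t\le(1-c)\theta_*$, and let $\hat k$ be the number of eigenvalues of $M_t(\bar y)$ above one. The following hold with probability tending to one.*

- *Under the null hypothesis, $\hat k=0$.*
- *Under the alternative, $\hat k\ge1$ if $t\theta_1\gamma_1\ge1+c$.*
- *Under the alternative, $\hat k=\#\{(a,k):t\theta_a\gamma_k>1\}$ if $|t\theta_a\gamma_k-1|\ge c$ for all $a,k$.*

*In particular, if $\theta_1\ge(1+c)\theta_*$, then the test that rejects when $\hat k\ge1$, with $t=\theta_*/\sqrt{1+c}$, has both error probabilities tending to zero.*

The critical value in (ii) depends only on the transaction times and the strengths being tested, so it can be simulated.

*Proof.* First repeat the definitions of Section 2 with all intervals, including those that begin before $\tau$. Call the resulting objects $P_i'$, $\Gamma'$ and $v'$. The matrices $\Gamma$ and $\Gamma'$ are the Gram matrices of the families $P_i/p$ and $P_i'/p$. By $(\mathcal A_3)$,
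$$
\sum_i\|P_i'-P_i\|_2^2=o(p^2),\qquad \sum_i\|P_i'\|_2^2=O(p^2).
$$
Hence $\|\Gamma'-\Gamma\|_1\to0$. In the setting of (i), Theorem 1 therefore applies to the complete market-free returns, and $v'=v+o(1)$.

(i) In this part we use all intervals. Compare the alternative with the null model that has the same $\beta$ and $Z$ and has volatilities $\sigma_i\sqrt{1+\Theta/p}$. By (3), the data in both models are the same function of the market and of an independent vector. That vector has law $\mathbb P_\theta$ in the first model and $\mathbb P_1=N(0,(1+\Theta/p)I)$ in the second.

A Taylor expansion gives $\log(d\mathbb P_1/d\mathbb P_0)=q-w/2+o_P(1)$. By Theorem 1,
$$
\log\frac{d\mathbb P_\theta}{d\mathbb P_1}=T_0-\frac v2+o_P(1).
$$
Since $T_0$ and $q$ are asymptotically independent, $T_0$ is asymptotically $N(0,v)$ under $\mathbb P_1$. It is asymptotically $N(v,v)$ under $\mathbb P_\theta$. The Neyman–Pearson lemma gives the bound.

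(ii) Let $y^0=\varepsilon+\mu$ be the market-free working returns. Under the null hypothesis, Theorem 2 and Lemma 4, applied conditionally on $\mathcal F$, give
$$
T(\bar y)-\ell_0(y^0)-c_p=o_P(1). \tag{17}
$$
The left side is a function of the market, of $\omega$, and of the complete market-free returns. The law of the first two is the same under both hypotheses, and the laws of the third are contiguous. So (17) also holds under the alternative.

By Theorem 1, $T(\bar y)-c_p-\mathbb E_0\ell_0$ is asymptotically $N(0,v)$ under the null and $N(v,v)$ under the alternative. By Lemma 4, the critical value is $c_p+\mathbb E_0\ell_0+z_\alpha\sqrt v+o(1)$. Finally, $v\ge\theta_1^4\gamma_1^2/4$ is bounded away from zero. The claim follows.

(iii) By Theorem 2, $\|U(\nu+e)\|=o_P(1)$. Uniformly in $i$, we have $\|\mu_i\|\prec1$ and $\|\varepsilon_i^*\|^2/n_i\to1$ in probability. So the factors applied by $\mathcal N$ tend uniformly to one. As $\|U(\varepsilon^*+\mu)\|=O_P(1)$,
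$$
\|H_t(\bar y)-H_t(\varepsilon^*+\mu)\|=o_P(1). \tag{18}
$$
Recall that $\hat k$ counts the negative eigenvalues of $H_t(\bar y)$. Under the null hypothesis there are none, by Lemma 1.

Under the alternative, $\varepsilon^*$ is independent of $\mu$, so Lemma 2 applies. By Ostrowski's theorem on congruent matrices, each ordered eigenvalue of $H_t(\varepsilon^*+\mu)$ is the corresponding eigenvalue of $I-E_t$ times a factor in $[b_1,b_2]$. Up to $o_P(1)$, the eigenvalues of $I-E_t$ are $1\pm\sqrt{t\theta_a\gamma_k}$ and ones. Together with (18), this proves the remaining assertions. ∎

## 6 Poisson Arrivals and Refresh-time Sampling

Suppose that the stocks trade at the points of independent Poisson processes with intensities $n\lambda_i$, where $\lambda_i\in[1/C_0,C_0]$ and $p/n\to\varrho\in(0,\infty)$. These processes are independent of the prices, and the times $0$ and $1$ are added to every schedule. Define
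$$
\kappa(\lambda,\lambda')=\frac23\Big[\lambda+\lambda'-\frac{\lambda^2}{\lambda'}\log\Big(1+\frac{\lambda'}\lambda\Big)-\frac{\lambda'^2}{\lambda}\log\Big(1+\frac\lambda{\lambda'}\Big)\Big],
$$
and let $\kappa_0=\kappa(1,1)=\frac43(1-\log2)$.

**Corollary 4.** *With probability tending to one, $(\mathcal A_3)$ and $(\mathcal A_4)$ hold for a suitable constant. Moreover:*

*(a) $n_{\rm eff}/n=p^{-1}\lambda_{\max}\big((\kappa(\lambda_i,\lambda_j))_{i,j}\big)+o_P(1)$.*

*(b) Let all $\lambda_i=1$. Then $\theta_*\to\sqrt{\varrho/\kappa_0}$ in probability. Below this threshold,*
$$
v\to-\frac12\sum_{a,b}\Big[\log\Big(1-\frac{\kappa_0\theta_a\theta_b}\varrho\Big)+\frac{\kappa_0\theta_a\theta_b}\varrho\Big].
$$
*Above it, choose $t$ as at the end of Theorem 3. The leading unit eigenvector $\hat x$ of $M_t(\bar y)$ then satisfies $p^{-1}\sum_a(\hat x\cdot x_a)^2\ge c'$ with probability tending to one, for some $c'>0$.*

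*(c) Suppose that the loadings are standard normal, and that only the last trade of each stock up to each all-stock refresh time is kept. For any fixed strengths, the power of every test exceeds its size by at most $o(1)$, even if $\beta$, $\sigma$ and $Z$ are known.*

The envelope in (b) is that of [11, 12] for $\kappa_0n$ synchronous observations with an unknown common variance and no market. Poisson asynchronicity thus raises the threshold by the factor $\kappa_0^{-1/2}\approx1.56$. Part (c) applies in particular to the Hayashi–Yoshida matrix computed on refresh times.

*Proof.* The bounds on the numbers and lengths of intervals follow from Chernoff's inequality and a union bound. For short intervals it is enough to consider dyadic $h$, for which $p^3h\ge p$. The lower bound on $n_{\rm eff}$ will follow from (a).

The kernel of $P_i$ at $(s,s')$ is $1/|I|$ if both points lie in the working interval $I$, and zero otherwise. For a stationary Poisson process of rate $\lambda$ and $|s-s'|=h$, the mean of this kernel is
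$$
\int_h^\infty\lambda^2(l-h)e^{-\lambda l}\,\frac{dl}l=\lambda\int_1^\infty e^{-\lambda hu}\,\frac{du}{u^2}.
$$
The opening window and the endpoints change the kernel by $o(n)$ in expected squared Hilbert–Schmidt norm. Hence, uniformly in $i\ne j$,
$$
\frac1n\,\mathbb E\operatorname{tr}(P_iP_j)=2\lambda_i\lambda_j\int_1^\infty\!\!\int_1^\infty\frac{du\,du'}{u^2u'^2(\lambda_iu+\lambda_ju')}+o(1)=\kappa(\lambda_i,\lambda_j)+o(1).
$$
Inserting one transaction adds at most a rank-one projection to $P_i$, so it changes $\operatorname{tr}(P_iP_j)$ by at most one. The Poincaré inequality for Poisson processes [29] gives $\operatorname{Var}\operatorname{tr}(P_iP_j)\le Cn$. The diagonal of $\Gamma$ has Hilbert–Schmidt norm $O_P(p^{-1/2})$. Therefore
$$
\big\|\Gamma-np^{-2}(\kappa(\lambda_i,\lambda_j))_{i,j}\big\|_2=o_P(1).
$$
This proves (a). It also proves the limits in (b), since $\log(1-u)+u=O(u^2)$.

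For the eigenvector, put $z=(\hat x,\phi)$ with $\phi=\sqrt t(I+tK)^{-1}U(\bar y)^T\hat x$. With probability tending to one, $z^TH_t(\bar y)z=\hat x^T(I-M_t(\bar y))\hat x<0$. By (18) and Lemma 1,
$$
2\sqrt t\,\hat x^TU(\mu)\phi\ge(b_1-o_P(1))(1+\|\phi\|^2).
$$
So $\|U(\mu)^T\hat x\|$ is bounded away from zero. By (19) in the Appendix, $U(\mu)U(\mu)^T=(\kappa_0/\varrho)\sum_a\theta_ax_ax_a^T/p+o_P(1)$ in operator norm. This completes (b).

For (c), each wait between refresh times is the maximum of $p$ independent exponential variables with rates at most $C_0n$. It exceeds $(\log p)/(2C_0n)$ with probability at least $1-e^{-\sqrt p}$. Each stock therefore retains $O_P(n/\log p)$ returns, and the overlap matrix of the retained data has trace $o_P(1)$. Theorem 1, applied to all retained intervals, has $v,w\to0$. Hence $L\to1$ in probability, and the total variation distance between the hypotheses tends to zero. ∎

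**Remark.** Take $\lambda_i=\beta_i=\varsigma=1$ and $m=(A_i\dot Z)_i$. The variance bounds above and the Gaussian law of $\dot Z$ show that $U(m)U(m)^T$ is the sum of two matrices. One has rank one and eigenvalue $(\kappa_0+o(1))n$. The other has Hilbert–Schmidt norm $O_P(\sqrt p)$. The $k$ largest eigenvalues therefore sum to $(\kappa_0+o(1))n+O_P(\sqrt{kp})$, while the trace is $(1+o_P(1))n$. Deleting $o(p)$ principal components leaves the fraction $1-\kappa_0\approx0.59$ stated in the Introduction.

## 7 Conclusion and further directions

We have found the detection threshold and the power envelope for sector modes in asynchronous data with a pervasive market. Both are determined by the overlap matrix, and both can be attained without knowledge of the market or the idiosyncratic volatilities.

The envelope concerns Gaussian loadings, which express ignorance of sector membership. Known industry labels or sparse loadings can make detection easier. As in [11, 12], the optimal test below the threshold is tuned to specified strengths. The cutoffs in the algorithm were chosen for the proof, and we have not examined finite-sample performance. Several pervasive factors, time-varying betas, jumps and microstructure noise remain to be treated.

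## Appendix: Lemmas

In Lemmas 1–4 we assume $\max_in_i\le C_0p$. Then $0\le\Gamma_{ij}\le C_0/p$, $\|D\oplus K\|\le C$ and $\dim\mathbb V\le C_0p^2$.

**Lemma 1.** *Let $0<t\le C$ and $t^2\gamma_1\le1-c$.*

*(a) There are constants $0<b_1<b_2$ such that the spectrum of $H_t(\varepsilon)$ lies in $[b_1,b_2]$ with overwhelming probability. All moments of $\|U(\varepsilon)\|$ are bounded.*

*(b) Let $\varphi$ be a fixed smooth compactly supported function equal to $1/s$ on $[b_1,b_2]$, and put $G=\varphi(H_t(\varepsilon))$. The map $\varepsilon\mapsto G$ is $Cp^{-1/2}$-Lipschitz for $\|\cdot\|_2$. For deterministic unit vectors $u,u'$, the variable $u^T(G-I)u'$ is $O(p^{-1/2})$ in every $L^k$.*

*Proof.* We use Theorems 2.1 and 2.8 of [23]. Let $\mathsf X=\mathsf X_0+\sum_sg_s\mathsf X_s$ be a symmetric $d\times d$ matrix with independent standard normal $g_s$. Let $\mathsf X_{\rm free}$ be obtained by replacing the $g_s$ by free semicircular variables, and let $\mathcal E$ denote their trace, applied entrywise. Put $\mathsf s^2=\|\sum_{s\ge1}\mathsf X_s^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $\mathsf X$.

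With probability at least $1-e^{-u^2}$, the spectrum of $\mathsf X$ lies within $C(\sqrt{\mathsf{vs}}\,(\log d)^{3/4}+\mathsf vu)$ of that of $\mathsf X_{\rm free}$. Also, for nonreal $z$,
$$
\big\|\mathbb E(z-\mathsf X)^{-1}-\mathcal E(z-\mathsf X_{\rm free})^{-1}\big\|\le\mathsf v^2\mathsf s^2\,|\operatorname{Im}z|^{-5}.
$$
For $\mathsf X=H_t(\varepsilon)$, we have $\mathsf s\le C$ and $\mathsf v^2\le2t/p$.

We compute the free model on Fock space, as in [24]. The semicircular variables are $l_s+l_s^*$, where $l_s^*l_{s'}=\delta_{ss'}$ and each $l_s^*$ annihilates the vacuum. The trace is the vacuum expectation. Let $(\mathbf e_s)$ be the coordinate basis of $\mathbb R^N$, and put
$$
\mathsf L=\sum_s\mathcal U(\mathbf e_s)\otimes l_s,\qquad \Psi(S)=\mathbb E\,\mathcal U(\varepsilon)S\,\mathcal U(\varepsilon).
$$
Then $\mathsf L^{*j}\mathsf L^j=\Psi^j(I)$, and
$$
\Psi\big(\operatorname{diag}(u)\oplus S\big)=\operatorname{diag}\big(\operatorname{tr}(P_iS)/p\big)\oplus\frac1p\sum_iu_iP_i .
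$$
In particular, $\Psi(I)=D\oplus K$, so
$$
H_{\rm free}=(I-\sqrt t\,\mathsf L)^*(I-\sqrt t\,\mathsf L).
$$

The upper blocks of $\Psi^{2k}(I)$ and $\Psi^{2k+1}(I)$ are $\operatorname{diag}(\Gamma^k\mathbf 1)$ and $\operatorname{diag}(\Gamma^kD\mathbf 1)$. The entries of $\Gamma$ are $O(1/p)$, so these blocks have norm at most $C\gamma_1^{k-1}$ for $k\ge1$. The lower block of $\Psi^{j+1}(I)$ has norm at most that of the upper block of $\Psi^j(I)$. Thus $\|(\sqrt t\,\mathsf L)^j\|\le C(1-c)^{j/4}$, and
$$
H_{\rm free}^{-1}=\sum_{j,k\ge0}t^{(j+k)/2}\,\mathsf L^j\mathsf L^{*k}.
$$
This operator has bounded norm, and its vacuum expectation is $I$.

Choose $[b_1,b_2]$ to contain a fixed neighborhood of the spectrum of $H_{\rm free}$. The spectral inclusion, with $u$ a small multiple of $\sqrt p$, gives the first part of (a). Applying it with a small fixed $t$ bounds the median of $\|U(\varepsilon)\|$. Gaussian concentration then bounds the moments.

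The Helffer–Sjöstrand formula and the resolvent estimate give $\|\mathbb EG-I\|\le C/p$. A Lipschitz function of a symmetric matrix is Lipschitz in Hilbert–Schmidt norm, with the same constant. This gives the Lipschitz bound in (b), and Gaussian concentration gives the rest. ∎

**Lemma 2.** *Assume $(\mathcal A_1)$ and the conditions of Lemma 1. With $H=H_t(\varepsilon)$, put*
$$
E_t=\sqrt t\,H^{-1/2}\mathcal U(\mu)H^{-1/2},\qquad\text{so that}\qquad H_t(\varepsilon+\mu)=H^{1/2}(I-E_t)H^{1/2}.
$$
*With overwhelming probability, $\|U(\mu)\|_2+\|E_t\|_2\le C$. The ordered eigenvalues of $E_t$ differ by $O_\prec(p^{-1/6})$ from the ordered list $(\pm\sqrt{t\theta_a\gamma_k})_{a,k}$, after zeros are added to equalize the lengths.*

*Proof.* Write $S=U(\mu)$ and $D_a=\operatorname{diag}(x_a)$. Then
$$
(SS^T)_{ij}=p^{-2}\sum_{a,b}\sqrt{\theta_a\theta_b}\;x_{ia}x_{jb}\,f_a^TP_iP_jf_b .
$$
Gaussian moment bounds give $f_a^TP_iP_jf_b=\delta_{ab}\,p^2\Gamma_{ij}+O_\prec(\sqrt p)$. Hence, entrywise,
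$$
SS^T=\sum_a\theta_aD_a\Gamma D_a+O_\prec(p^{-3/2}). \tag{19}
$$
Taking traces gives $\|S\|_2^2=\Theta\operatorname{tr}\Gamma+O_\prec(p^{-1/2})$.

The sum in (19) has the same nonzero eigenvalues as the block matrix $(\sqrt{\theta_a\theta_b}\,\Gamma^{1/2}D_aD_b\Gamma^{1/2})_{a,b}$. If $g_i$ are the columns of $\Gamma^{1/2}$, then
$$
\Gamma^{1/2}D_aD_b\Gamma^{1/2}-\delta_{ab}\Gamma=\sum_i(x_{ia}x_{ib}-\delta_{ab})\,g_ig_i^T .
$$
The summands are independent and centered, and $\|g_i\|^2\le C/p$. By the Marcinkiewicz–Zygmund inequality, the sum has Hilbert–Schmidt norm $O_\prec(p^{-1/2})$. Weyl's inequality shows that the eigenvalues of $SS^T$ are $\theta_a\gamma_k+O_\prec(p^{-1/2})$. Those of $\mathcal U(\mu)$ are therefore $\pm\sqrt{\theta_a\gamma_k}+O_\prec(p^{-1/4})$.

Keep the $j=\lceil p^{1/3}\rceil$ eigenvalues of $\mathcal U(\mu)$ that are largest in modulus. This gives a matrix $O\Sigma O^T$, with $O^TO=I_j$, at operator distance at most $Cj^{-1/2}$ from $\mathcal U(\mu)$. The matrix $O$ is independent of $\varepsilon$. By Lemma 1(b), $J=O^TH^{-1}O$ satisfies $\|J-I\|\prec jp^{-1/2}$. The nonzero eigenvalues of $H^{-1/2}O\Sigma O^TH^{-1/2}$ are those of $J^{1/2}\Sigma J^{1/2}$. Weyl's inequality completes the proof. ∎

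**Lemma 3.** *Let $\theta_1^2\gamma_1\le1-c$, let $\ell,\ell_0$ be as in (5), and put $G_a=-2\psi'(H_{\theta_a}(\varepsilon))$.*

*(a) The functions $\ell$ and $\ell_0$ are even. For $k=1,2,3$, the $k$th derivative of $\ell$ in direction $e$ is bounded by $C\|U(e)\|_k^k$. In particular, $\|\nabla\ell\|\le C$ and $\|\nabla^2\ell\|+\|\nabla^2\ell_0\|\le C/p$.*

*(b) For deterministic $e$ and $S=\mathcal U(e)$, the following bounds hold in $L^2$:*
$$
\operatorname{tr}(G_aS)=O(p^{-1/2}\|S\|_2),\qquad \operatorname{tr}\big[(G_aS)^2\big]=\|S\|_2^2\,\big(1+O(p^{-1/2})\big).
$$

*(c) $\|\mathbb E\nabla^2\ell_0(\varepsilon)\|\le Cp^{-3/2}$.*

*(d) Let $(\varepsilon,e)$ be jointly Gaussian, with $\varepsilon$ standard and $\operatorname{Cov}(e)\preceq CI$. The mean of $e$ is arbitrary. Then*
$$
\operatorname{Var}\big(\ell_0(\varepsilon+e)-\ell_0(\varepsilon)\big)\le Cp^{-2}\,\mathbb E\|e\|^2 .
$$

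*Proof.* (a) Replacing $y$ by $-y$ conjugates $H_t(y)$ by $I\oplus(-I)$. For the derivatives, write $\psi(H)=\int\hat\psi(s)e^{isH}ds$, and apply Duhamel's formula and Hölder's inequality for Schatten norms. The gradient bound uses $\|U(e)\|_1\le\sqrt p\,\|U(e)\|_2=\|e\|$.

(b) By Lemma 1(b), the two traces are Lipschitz in $\varepsilon$ with constants $Cp^{-1/2}\|S\|_2$ and $Cp^{-1/2}\|S\|_2^2$. It remains to find their means. The first trace is odd, so its mean is zero.

The mean of the second is a quadratic form in $e$. It is unchanged when the sign of any block of $e$ is reversed, because the corresponding sign change preserves the law of $\varepsilon$. So it has no terms linking different stocks, and we may assume that $e$ has a single nonzero block. Then $S=s(uu'^T+u'u^T)$ for orthonormal $u,u'$, and
$$
\operatorname{tr}\big[(G_aS)^2\big]=2s^2\big[(u^TG_au)(u'^TG_au')+(u^TG_au')^2\big].
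$$
By Lemma 1(b), its mean is $2s^2(1+O(p^{-1/2}))$, and $2s^2=\|S\|_2^2$.

(c) On $\Omega$, we have $e^T\nabla^2\ell\,e=\frac12\sum_a\theta_a\operatorname{tr}[(G_aS)^2]$. Both sides are always $O(\|e\|^2/p)$. Since $\|S\|_2^2=2\|e\|^2/p$ and $\nabla^2q=(\Theta/p)I$, the claim follows from (b).

(d) Write $\varepsilon=Og$ and $e=\mathbb Ee+\Xi g$, with $g$ standard normal and $OO^T=I$. The gradient of the difference with respect to $g$ is
$$
(O+\Xi)^T\big(\nabla\ell_0(\varepsilon+e)-\nabla\ell_0(\varepsilon)\big)+\Xi^T\nabla\ell_0(\varepsilon).
$$
The first term has norm at most $C\|e\|/p$. The vector $\nabla\ell_0(\varepsilon)$ is centered, and its covariance is at most $Cp^{-2}I$ by (a) and the Gaussian Poincaré inequality. So the second term has mean square at most $Cp^{-2}\|\Xi\|_2^2$. A second use of the Poincaré inequality proves the claim. ∎

**Lemma 4.** *Let $\theta_1^2\gamma_1\le1-c$ and $\min_in_i\ge p/C_0$. There are constants $c_p$, depending only on the times and the strengths, with the following property. If $\nu$ is deterministic with $\|U(\nu)\|_3\to0$, and $(\varepsilon,e)$ is a Gaussian pair as in Theorem 2(b), then*
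$$
T\big(\mathcal N(\varepsilon+\nu+e)\big)=\ell_0(\varepsilon)+c_p+o_P(1).
$$

*Proof.* Put $y=\varepsilon+\nu+e$. Hölder's inequality gives $\|\nu\|^2\le p^{4/3}\|U(\nu)\|_3^2=o(p^{4/3})$.

*Step 1: $\ell_0(y)-\ell_0(\varepsilon)=o_P(1)$.* The variance tends to zero by Lemma 3(d). For the mean, expand to second order at $\varepsilon$. By Lemma 3(a), the expected remainder is at most $C\,\mathbb E\|U(\nu+e)\|_3^3\to0$. The other terms are handled as follows.

- The terms $\nabla\ell_0\cdot\nu$ and $\nu^T\nabla^2\ell_0\,e$ are odd in $(\varepsilon,e)$, so they have mean zero.
- The term $e^T\nabla^2\ell_0\,e$ has mean $O(\mathbb E\|e\|^2/p)\to0$.
- By Gaussian integration by parts and Lemma 3(c),
$$
|\mathbb E\,\nabla\ell_0\cdot e|+|\mathbb E\,\nu^T\nabla^2\ell_0\,\nu|\le Cp^{-3/2}\big(\|\mathbb E\,e\varepsilon^T\|_1+\|\nu\|^2\big)\to0 .
$$

*Step 2: the effect of normalization.* Put $\eta_i(y)=\|y_i\|^2/n_i-1$. All moments of $\|\eta(\varepsilon)\|$ are bounded, and $\max_i|\eta_i(\varepsilon)|=o_P(1)$. Moreover,
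$$
n_i\big(\eta_i(y)-\eta_i(\varepsilon)\big)=2\varepsilon_i\cdot\nu_i+2\varepsilon_i\cdot e_i+\|\nu_i+e_i\|^2 .
$$
After division by $n_i$, the three terms give vectors in $\mathbb R^p$ of norm $O_P(\|\nu\|/p)$, $O_P(\|e\|/\sqrt p)$ and $O(\|U(\nu+e)\|_4^2)$. Hence
$$
\|\eta(y)-\eta(\varepsilon)\|=o_P(1). \tag{20}
$$

Fix $t=\theta_a$. For any argument $y$, put
$$
G(y)=-2\psi'(H_t(y)),\qquad J(y)=\operatorname{diag}\big((1+tD_{ii})\eta_i(y)\big)\oplus0 .
$$
Multiplying $H_t(y)+J(y)$ on both sides by $\operatorname{diag}((1+\eta_i)^{-1/2})\oplus I$ gives $H_t(\mathcal N(y))$. With probability tending to one, $G(y)=H_t(y)^{-1}$, and therefore
$$
\log\det H_t(\mathcal N(y))=\log\det H_t(y)+\log\det(I+GJ)-\sum_i\log(1+\eta_i).
$$
Expand the last two terms to second order. The remainder is $O(\sum_i|\eta_i|^3)=o_P(1)$. Since $\sum_iD_{ii}\eta_i=(\|y\|^2-N)/p$, summing over $a$ gives
$$
T(\mathcal N(y))=\ell_0(y)+\sum_aR_a(y)+\text{constant}+o_P(1),
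$$
where
$$
R_a=-\frac14\|\eta\|^2-\frac12\sum_{i\le p}(G_{ii}-1)J_{ii}+\frac14\operatorname{tr}\big[(GJ)^2\big].
$$

*Step 3: $R_a(y)=\mathbb ER_a(\varepsilon)+o_P(1)$.* Put $\xi(y)=(G_{ii}(y)-1)_{i\le p}$. By Lemma 1(b), all moments of $\|\xi(\varepsilon)\|$ are bounded, and $G$ and $\xi$ are $Cp^{-1/2}$-Lipschitz. The derivative of $\eta$ at $\varepsilon$ has norm at most $C\max_i\|\varepsilon_i\|/p$, which is $O(p^{-1/2})$ in every $L^k$. So $\mathbb E\|\nabla R_a(\varepsilon)\|^2\le C/p$, and $R_a(\varepsilon)-\mathbb ER_a(\varepsilon)=o_P(1)$.

It remains to compare $R_a(y)$ with $R_a(\varepsilon)$. We have (20) and $\|G(y)-G(\varepsilon)\|=o_P(1)$, so it suffices to show that $\|\xi(y)-\xi(\varepsilon)\|=o_P(1)$. By the resolvent identity, with probability tending to one,
$$
\big\|G(y)-G(\varepsilon)-\sqrt t\,G(\varepsilon)\mathcal U(\nu)G(\varepsilon)\big\|_2\le C\big(\|U(e)\|_2+\|U(\nu)\|_4^2\big)=o_P(1).
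$$
The $i$th diagonal entry of $G(\varepsilon)\mathcal U(\nu)G(\varepsilon)$ is odd in $\varepsilon$. Its gradient has norm at most $Cp^{-1/2}$ times the norm of the $i$th column of $\mathcal U(\nu)G(\varepsilon)$. By the Poincaré inequality, the second moments of these entries sum to at most $C\|U(\nu)\|_2^2/p\to0$. ∎

**Lemma 5.** *Under $(\mathcal A_1)$–$(\mathcal A_4)$, with $V=[Z]_\tau/\tau$,*
$$
|\hat\beta_i-\sqrt V\beta_i|+|\hat\sigma_i-\sigma_i|\prec p^{-1/2}.
$$

*Proof.* Condition on the loadings, which are $O_\prec(1)$. By Itô's formula, $\tau h_{ij}$ equals $[X^i,X^j]_{\tau'}$ plus two iterated stochastic integrals, where $0\le\tau-\tau'\le C_0(\log p)/p$. The kernels of these integrals take the values $0$ and $1$, and they vanish when the two times differ by more than $2C_0(\log p)/p$. Two applications of the Burkholder–Davis–Gundy inequality show that the integrals are $O_\prec(p^{-1/2})$. The sectors contribute $O_\prec(1/p)$ to the covariation. Since $1/\tau=\log p$,
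$$
h_{ij}=V\beta_i\beta_j+\sigma_i^2\,\mathbf 1\{i=j\}+O_\prec(p^{-1/2}).
$$
The claim follows because $V$, $\beta_i$ and $\sigma_i$ are bounded above and away from zero. ∎

**Lemma 6.** *Assume $(\mathcal A_4)$. If $0\preceq S\preceq C\sum_iP_i$ has eigenvalues $\lambda_k(S)$, then for $p^{-1}\le s\le p$,*
$$
\sum_k\min(\lambda_k(S),s)\le C'p^{3/2}\sqrt s\,\log p .
$$

*Proof.* Regard the operators as acting on $L^2[0,1]$. Let $E_h$ be the projection on step functions of the regular grid with mesh $h$, where $1/h=\lfloor p^{3/2}/\sqrt s\rfloor$. Then $h\ge p^{-2}$. By Ky Fan's principle,
$$
\sum_k\min(\lambda_k(S),s)\le\frac sh+\operatorname{tr}\big(S(I-E_h)\big).
$$
An interval $J$ cuts at most two grid cells, so $\|(I-E_h)\mathbf 1_J\|^2\le\min(|J|,2h)$. The trace is therefore at most $C\sum_J\min(1,2h/|J|)$, where the sum runs over all working intervals. Group the intervals dyadically by length. By $(\mathcal A_4)$, each of the $O(\log p)$ groups contributes $O(p^3h)$. The choice of $h$ gives the bound. ∎
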